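\documentclass[11pt]{llncs}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\PTIME}{\mathrm{PTIME}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\EXP}{\mathrm{EXPTIME}}
\newcommand{\NEXP}{\mathrm{NEXPTIME}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\coll}{\mathrm{coll}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Minimizing memory in generalized reachability\\ and Streett games is NEXPTIME-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The memory needed to win generalized reachability games is known exactly in the worst case. We study the memory needed in a given game. We prove that deciding whether a player wins with at most $b$ memory states, with $b$ in binary, is $\NEXP$-complete. This holds on acyclic arenas, for Eve with reachability sets of size two and for Adam with reachability sets of size at most three. It also holds for Eve in Streett games, and in energy and mean-payoff games of unbounded dimension. In all these cases and for every $\varepsilon>0$, it is $\NEXP$-hard even to approximate the least memory within a factor $2^{n^{1-\varepsilon}}$, in games with $n$ vertices that the player is known to win. Hence, unconditionally, no polynomial-time algorithm achieves this factor. For generalized reachability and Streett games, a factor $2^{O(n\log n)}$ is trivial.
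\end{abstract}

\section{Introduction}

\medskip\noindent{\bf Games and controllers.}
In controller synthesis, a system and its environment are modelled as two players, Eve and Adam, who build a path in a finite graph. A correct controller is a winning strategy for Eve, and its cost is commonly measured by its number of memory states. Fijalkow and Horn~\cite{FH10} studied generalized reachability games, in which Eve must visit each of $k$ sets of vertices. They proved that finding the winner is $\PSPACE$-complete, already for sets of size three, and polynomial for singletons. They asked about sets of size two; see~\cite{B26} for later developments.

\medskip\noindent{\bf Memory in the worst case.}
The same paper shows that $2^k-1$ states for Eve and $\binom{k}{\lfloor k/2\rfloor}$ states for Adam are always sufficient and sometimes necessary. Exact bounds of this kind are known for Muller objectives~\cite{DJW97} and safety objectives~\cite{CFH14}, and Casares and Ohlmann~\cite{CO25} showed how to compute the memory of an $\omega$-regular objective. These results describe the worst arena for an objective. The arena at hand may allow a much smaller controller.

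\medskip\noindent{\bf Memory in a given game.}
Less is known about finding that controller. Holtmann and L\"oding~\cite{HL07} proposed to reduce memory through automata minimization. Neider~\cite{Nei26} used SAT solvers to determine Adam's least memory in some small generalized reachability games. The closest work to ours is that of Ehlers~\cite{Ehl11}. He proved that it is $\NP$-hard to approximate the number of reachable configurations of a smallest winning strategy within any constant, and the size of a smallest winning Moore machine within any polynomial. For Streett games, where strategies can be exponentially large, he takes the size bound in unary, which places the problem in $\NP$.

We remove this restriction and determine the complexity of the problem, together with its approximability. Limited information is known to lift games from $\PSPACE$ to $\NEXP$ when a team of players is involved~\cite{PR79,BFL91}. Our games have two players and perfect information, and the limit comes only from the bound on memory.

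\section{Definitions}

We use the model of~\cite{FH10}. An \emph{arena} is a finite directed graph $(V,E)$ without dead ends, with an initial vertex, and with each vertex owned by Eve or by Adam. We write $n=|V|$. A \emph{play} is an infinite path from the initial vertex, in which the owner of the current vertex picks the next one. The arena is \emph{acyclic} if its only cycles are loops on sinks. A \emph{game} adds an objective, the set of plays won by Eve. Adam wins all other plays.

A \emph{strategy with memory $S$} consists of an initial state in $S$, an update function $S\times E\to S$, and a next-move function that selects a successor from the current vertex and the current state. It is \emph{winning} if its player wins every play consistent with it, and \emph{positional} if $|S|=1$. When the player is clear, $\mem(\G)$ denotes the least $|S|$ among that player's winning strategies in $\G$. The \emph{memory problem} asks, given $\G$ and an integer $b$ in binary, whether $\mem(\G)\le b$. Logarithms are in base two.

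\medskip\noindent{\bf Objectives.}
In each of the following, $k$ is part of the input.
\begin{itemize}
\item A \emph{generalized reachability} objective lists reachability sets $F_1,\dots,F_k\subseteq V$, also called colors. Eve must visit each of them.
\item A \emph{Streett} objective lists $k$ pairs $(R_i,G_i)$ of sets of vertices. For each $i$, if $R_i$ is visited infinitely often, then $G_i$ must be as well.
\item \emph{Energy} and \emph{mean-payoff} objectives give each vertex a weight in $\mathbb{Z}^k$. The first asks that in each dimension the partial sums be bounded from below. The second asks that in each dimension the averages have a nonnegative lower limit.
\end{itemize}

\medskip\noindent{\bf Writing and repeating.}
Most of our arenas are chains of gadgets. As in the reduction from quantified formulas in~\cite{FH10}, a player \emph{writes} a Boolean variable $x$ at a vertex that he or she owns. This vertex has two successors, the literal vertices $x$ and $\overline{x}$, and both lead to the next gadget. A clause then corresponds to the reachability set made of its literals. Eve \emph{repeats} $x$ by writing a fresh variable $x'$, with reachability sets $\set{x,\overline{x'}}$ and $\set{\overline{x},x'}$. Both sets are visited exactly when $x'=x$.

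\begin{example}
Suppose that Adam writes $p$ variables and then Eve repeats them. Adam has no choice during the second part, so Eve's memory state at the start of that part determines everything she writes in it. She therefore needs $2^p$ states. We use this observation in all our lower bounds.
\end{example}

\medskip\noindent{\bf Gap-hardness.}
A class of games is \emph{gap-hard} for a player if the following holds for all $0<\varepsilon<1$ and all $L\in\NEXP$. From a word $w$ one can compute in polynomial time a game $\G$ of the class, won by that player with finite memory, and integers $b$ and $b'\ge 2^{n^{1-\varepsilon}}b$, such that
\[
w\in L\ \Rightarrow\ \mem(\G)\le b,\qquad\qquad w\notin L\ \Rightarrow\ \mem(\G)>b'.
\]
This makes the memory problem $\NEXP$-hard, and it also rules out approximation. Consider an algorithm that, on such games, returns an integer between $\mem(\G)$ and $2^{n^{1-\varepsilon}}\mem(\G)$. Comparing its answer with $b'$ decides $L$. The algorithm cannot run in polynomial time, since $\PTIME\neq\NEXP$. It cannot run in exponential time unless $\EXP=\NEXP$.

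\medskip\noindent{\bf Contributions.}
We prove that the memory problem is $\NEXP$-complete, and that the class is gap-hard, in the following cases.
\begin{itemize}
\item For Adam, in acyclic generalized reachability games with reachability sets of size at most three (Theorem~\ref{thm:adam}).
\item For Eve, in acyclic generalized reachability games with reachability sets of size two (Theorem~\ref{thm:eve}). Size two is the exact threshold for her, since for singletons the problem is in $\NP$.
\item For Eve, in Streett games where all sets $R_i$ and $G_i$ are singletons, and in energy and mean-payoff games with weights in $\set{-1,0,1}^k$ (Theorem~\ref{thm:streett}).
\end{itemize}
For generalized reachability and Streett games, the exponent $1-\varepsilon$ cannot be replaced by a constant larger than $1$. Indeed, the set of visited vertices is a sufficient memory in the first case, and the latest appearance record~\cite{GH82}, with $2^{O(n\log n)}$ states, in the second.

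The gap also makes the results insensitive to polynomial changes in the measure of size. For instance, the least number of reachable pairs of a vertex and a state, used in~\cite{Ehl11}, lies between $\mem(\G)$ and $n\cdot\mem(\G)$, because states can be renamed separately at each vertex.

In the games above, the optimum is exponential. As a complement we show that, when reachability sets may have any size, it is $\NP$-hard to distinguish one memory state from more than $2^{n^{1-\varepsilon}}$ (Theorem~\ref{thm:positional}).

\medskip\noindent{\bf Outline.}
Section~\ref{sec:reach} develops the common tool and treats generalized reachability games. Section~\ref{sec:streett} treats Streett, energy and mean-payoff games.

\section{The complexity of minimizing memory}\label{sec:reach}

After the upper bounds, we build a dialogue between a challenger and a prover. The prover can always succeed, but the memory needed to do so depends on whether a word belongs to a given language in $\NEXP$. We then cast Adam and Eve in turn as the prover.

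\subsection{Upper bounds}

\begin{lemma}[Membership]\label{lem:upper}
The memory problem is in $\NEXP$ for both players in generalized reachability games, and for Eve in Streett, energy and mean-payoff games. It is in $\NP$ for Eve in generalized reachability games whose reachability sets are singletons.
\end{lemma}

\begin{proof}
Guess a strategy with at most $b$ states, and build the graph of the pairs (vertex, state) reachable under it. This graph has exponential size. For a Streett objective, check that no cycle meets some $R_i$ while avoiding $G_i$. For energy and mean-payoff, check that no cycle has a negative sum in some dimension. For generalized reachability, first add to each pair the set of colors seen so far. A strategy of Eve is winning if and only if every reachable cycle carries the full set, and a strategy of Adam if and only if the full set is unreachable.

With singletons, Eve needs at most $k$ states whenever she wins~\cite[Section~4.1]{FH10}, so the guess has polynomial size. It remains to check, for each color, that no infinite path from the initial pair avoids it.\qed
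\end{proof}

\subsection{A dialogue that tests memory}

The prover will answer many independent tests of a probabilistically checkable proof. From each test one query is recorded, with its address and its answer, and at the end the prover must recite all the records. If a single proof passes every test, it is enough to remember the addresses. Otherwise the answers carry further information, which has to be stored too.

We use the characterization of $\NEXP$ by Babai, Fortnow and Lund, in its non-adaptive form.

\begin{theorem}[{\cite{BFL91}, see~\cite[Chapter~11]{AB09}}]\label{thm:pcp}
Every $L\in\NEXP$ has a polynomial-time verifier of the following form. From $w$ and a random string it computes a list of positions in $\set{0,1}^e$, with $e$ polynomial in $|w|$. It reads a proof $\Pi:\set{0,1}^e\to\set{0,1}$ at these positions, and then accepts or rejects. If $w\in L$, some proof is accepted with probability $1$. If $w\notin L$, every proof is accepted with probability at most $1/2$.
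\end{theorem}

The \emph{collision probability} of a random variable $X$ is $\coll(X)=\sum_u\Pr[X=u]^2$. In the next lemma, $\rho,x,j,z$ are disjoint tuples of Boolean variables.

\begin{lemma}[One round]\label{lem:round}
Let $L\in\NEXP$. From $w$ one can compute in polynomial time an integer $q\ge2$, polynomial in $|w|$, and a formula $\theta(\rho,x,j,z)$ in conjunctive normal form with three literals per clause, not necessarily distinct. The tuple $z$ contains a subtuple $o=(y,a)$, called the \emph{record}, whose \emph{address} $y$ has $\ell\ge1$ bits. The following properties hold.
\begin{enumerate}
\item The formula $\forall\rho\,\exists x\,\forall j\,\exists z\ \theta$ is true.
\item If $w\in L$, there is a function $f$ such that $\forall\rho\,\exists x\,\forall j\,\exists z\ (\theta\wedge a=f(y))$ is true.
\item If $w\notin L$, there is a function $\rec$ such that $\theta$ implies $o=\rec(\rho,x,j)$, and
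\[
\coll\big(\rec(\rho,x,j)\big)\le\Big(1-\frac1{2q}\Big)2^{-\ell}
\]
for every random triple $(\rho,x,j)$ in which $\rho$ is uniform, and $j$ is uniform and independent of $(\rho,x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first make each query of the verifier uniformly distributed, using the random self-reduction of Beaver and Feigenbaum~\cite{BF90} and Lipton~\cite{Lip91}. Let $\F$ be the smallest field of characteristic two with at least $e+2$ elements. Fix distinct nonzero $\xi_0,\dots,\xi_e\in\F$, and coefficients $c_i$ such that $P(0)=\sum_i c_iP(\xi_i)$ for all polynomials $P$ of degree at most $e$.

The new verifier reads a \emph{table} $f:\F^e\to\F$. It draws a uniform $D\in\F^e$ and simulates the old verifier. To obtain the bit at position $u$, it reads $f(u+\xi_iD)$ for $0\le i\le e$, and takes the bit to be $1$ exactly when $\sum_ic_if(u+\xi_iD)=1$. If $f$ is the multilinear extension of $\Pi$, this bit is $\Pi(u)$, so completeness is preserved. For any fixed $f$ and $D$, the simulation is a run of the old verifier on one fixed proof, so soundness is preserved. Each queried address is uniform in $\F^e$, which we identify with $\set{0,1}^\ell$.

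Next, repeat the first query at least once, so that the number $q$ of queries is a power of two. Let the verifier also accept whenever two copies of this query get different answers. This never happens when the answers come from a table. Its purpose is that every random string now has an accepted tuple of answers.

Let $\rho$ be the whole random string and $y_1(\rho),\dots,y_q(\rho)$ the addresses. Let $x=(x_1,\dots,x_q)$ encode a tuple of answers, and let $j$ encode an index in $\set{1,\dots,q}$. Take a circuit that computes, from $(\rho,x,j)$, the verdict of the verifier and the pair $o=(y_j(\rho),x_j)$. Let $z$ have one variable for each gate, with separate gates for the bits of $o$. The formula $\theta$ states that all gate values are correct and that the verdict is to accept. Properties 1 and 2 follow.

Suppose that $w\notin L$. Let $x'=x$ if $x$ is accepted on $\rho$, and otherwise let $x'$ be the first tuple accepted on $\rho$. Put $\rec(\rho,x,j)=(y_j(\rho),x'_j)$, so that $\theta$ implies $o=\rec(\rho,x,j)$. Consider a random triple as in the statement, and let $p(y,a)$ be the probability that $\rec(\rho,x,j)=(y,a)$. Then $\sum_ap(y,a)=2^{-\ell}$ for each $y$. Let $f(y)$ be an answer $a$ maximizing $p(y,a)$. We get
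\[
\sum_{y,a}p(y,a)^2\le2^{-\ell}\sum_yp(y,f(y))=2^{-\ell}\Pr[x'_j=f(y_j(\rho))].
\]
With probability at least $1/2$ the table $f$ is rejected on $\rho$. Its answers then differ from the accepted tuple $x'$ at some index, and $j$ is such an index with probability at least $1/q$. This gives property 3.\qed
\end{proof}

From now on we fix $L$, $w$ and $\theta$. Let $N$ be the number of variables of $\theta$, $m$ its number of clauses, and $d$ the length of the record. Put
\[
\delta=\frac1{2q},\qquad\eta=\frac1{(16dq)^2}.
\]
Note that $\eta\le\delta/6$, and that $1/\eta$ is polynomial in $|w|$. We play $T$ rounds, where $T$ is chosen later. Round $t$ uses a copy $\theta_t$ of $\theta$, with variables $\rho_t,x_t,j_t,z_t$ and record $o_t$.

In some of our games the prover can cheat in a few rounds, so we need a bound that tolerates errors. In Section~\ref{sec:streett}, records will also come with random keys. Let $0\le h\le d$. A \emph{random dialogue with keys of length $h$} is a sequence of random tuples $(\rho_t,x_t,j_t,K_t)_{1\le t\le T}$, with $K_t\in\set{0,1}^h$, such that:
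\begin{itemize}
\item given the earlier tuples, $\rho_t$ is uniform;
\item given the earlier tuples and $(\rho_t,x_t)$, the pair $(j_t,K_t)$ is uniform.
\end{itemize}
Its \emph{transcript} is $X=(X_1,\dots,X_T)$, where $X_t=(\rec(\rho_t,x_t,j_t),K_t)$.

\begin{lemma}[Transcripts are spread out]\label{lem:spread}
Suppose that $w\notin L$, and let $\Oo\subseteq(\set{0,1}^{d+h})^T$. The probability that the transcript differs from some element of $\Oo$ in at most $\eta T$ rounds is at most
\[
\Big(|\Oo|\cdot2^{-(\ell+h)T-\delta T/2}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Given the earlier tuples, $X_t$ has collision probability at most $(1-\delta)2^{-\ell-h}$, by Lemma~\ref{lem:round}. Run two independent copies of the dialogue, and condition on both pasts. By the Cauchy--Schwarz inequality, the two values of $X_t$ agree with probability at most $(1-\delta)2^{-\ell-h}$. Multiplying over the rounds and using $1-\delta\le2^{-\delta}$, we obtain
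\[
\coll(X)\le2^{-(\ell+h+\delta)T}.
\]

Let $B$ be the number of sequences that differ from a fixed one in at most $\eta T$ rounds. Put $\gamma=\eta4^{-d}\le1$, and give weight $\gamma^i$ to each sequence that differs from the fixed one in exactly $i$ rounds. Summing the weights gives $\gamma^{\eta T}B\le(1+\gamma4^d)^T\le4^{\eta T}$. With $u=16dq$, it follows that
\[
\log B\le\frac{T}{u^2}\,(2+2d+2\log u)\le\frac Tu\le\frac{\delta T}2.
\]
The event in the statement puts $X$ in a fixed set of size at most $|\Oo|B$. By Cauchy--Schwarz again, its probability is at most $(|\Oo|\,B\,\coll(X))^{1/2}$.\qed
\end{proof}

\begin{lemma}[Number of rounds]\label{lem:gap}
Suppose that for each $L\in\NEXP$ we can build, in time polynomial in $|w|$ and $T$, an integer $b$ and a game $\G$ of a given class such that:
\begin{itemize}
\item the player wins $\G$ with finite memory, and $n\le T\cdot P(|w|)$ for a polynomial $P$;
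\item $\mem(\G)\le b$ if $w\in L$, and $\mem(\G)\ge2^{\eta T-N-1}b$ if $w\notin L$.
\end{itemize}
Then the class is gap-hard for that player.
\end{lemma}

\begin{proof}
Choose $T$ polynomial in $|w|$ with $T^\varepsilon\ge(N+4)P(|w|)/\eta$. Then $\eta T\ge(N+4)n^{1-\varepsilon}\ge n^{1-\varepsilon}+N+3$. So $b'=2^{\lfloor\eta T\rfloor-N-2}\,b$ has the required properties.\qed
\end{proof}

\subsection{Adam with reachability sets of size three}

With Adam as the prover, the dialogue translates directly into a game. The arena is a chain of three phases followed by a sink.
\begin{enumerate}
\item For $t=1,\dots,T$: Eve writes $\rho_t$, Adam writes $x_t$, Eve writes $j_t$, and Adam writes $z_t$.
\item Adam writes fresh tuples $o'_1,\dots,o'_T$, of $d$ bits each.
\item Eve writes one variable for each gate of a circuit of size $O(T|\theta|)$ computing
\[
C=\bigwedge_{t\le T}(\theta_t\wedge o'_t=o_t).
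\]
\end{enumerate}
The reachability sets are the clauses, of size at most three, stating that the gate values are correct and that the output is \emph{false}. Eve can satisfy them in phase 3 exactly when $C$ is false. So a strategy of Adam is winning if and only if it always makes $C$ true.

\begin{theorem}[Minimizing Adam's memory]\label{thm:adam}
Acyclic generalized reachability games with reachability sets of size at most three are gap-hard for Adam. His memory problem on this class is $\NEXP$-complete.
\end{theorem}

\begin{proof}
By property 1 of Lemma~\ref{lem:round}, Adam wins by storing all of phase 1. Put $b=2^{\ell T+N}$. If $w\in L$, he plays each round according to property 2. He stores the variables of the current round and the addresses $y_t$ of the finished rounds, and in phase 2 he writes $(y_t,f(y_t))$. This takes $b$ states.

Suppose that $w\notin L$, and fix a winning strategy with memory $S$. Let $\Oo$ be the set of sequences that it writes in phase 2. Eve has no choice in this phase, so $|\Oo|\le|S|$. If she plays uniformly at random, phase 1 is a random dialogue with $h=0$. Since $C$ is true, its transcript is always in $\Oo$. Lemma~\ref{lem:spread} gives $|S|\ge2^{\ell T+\delta T/2}\ge2^{\eta T-N}b$. We conclude with Lemmas~\ref{lem:gap} and~\ref{lem:upper}.\qed
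\end{proof}

\subsection{Eve with reachability sets of size two}

A clause with three literals is no longer available as a reachability set. We therefore allow Eve to violate clauses, and make her pay in memory when she does.

A \emph{toll} consists of a vertex $v$ of Eve, a vertex $u$ of Adam, and the literal vertices $c$ and $\overline c$ of a fresh variable, the \emph{toll bit}. It is entered at $v$, and its edges are
\[
v\to\overline c,\qquad v\to u,\qquad u\to c,\qquad u\to\overline c .
\]
Both literal vertices lead to the next gadget. Thus Eve is free to visit $u$, but if she does, Adam chooses the toll bit.

A \emph{test} of a clause $\lambda_1\vee\lambda_2\vee\lambda_3$ is a sequence of three tolls, with Adam vertices $u_1,u_2,u_3$, and with the reachability sets
\[
\set{u_1,u_2},\ \set{u_1,u_3},\ \set{u_2,u_3},\qquad\set{\lambda_1,u_1},\ \set{\lambda_2,u_2},\ \set{\lambda_3,u_3}.
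\]
These sets come from the classical reduction from satisfiability to vertex cover~\cite{GJ79}. Eve must visit at least two of the $u_i$. Two are enough if the clause is satisfied, and she needs all three otherwise.

Put $\kappa=(N+1)/\eta$ and $p=(N+2\kappa m-\ell)T$. The arena is a chain of five phases followed by a sink.
\begin{enumerate}
\item For $t=1,\dots,T$: Adam writes $\rho_t$, Eve writes $x_t$, Adam writes $j_t$, and Eve writes $z_t$.
\item Each clause of each $\theta_t$ is tested $\kappa$ times, with new tolls each time.
\item Eve repeats all the toll bits.
\item Adam writes $p$ fresh variables, the \emph{pad}.
\item Eve repeats the pad and the records $o_1,\dots,o_T$.
\end{enumerate}
The reachability sets are those of the tests and of the repetitions, so they all have size two. The length of the pad is chosen so that phases 3 and 5 are equally demanding.

\begin{theorem}[Minimizing Eve's memory]\label{thm:eve}
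Acyclic generalized reachability games with reachability sets of size two are gap-hard for Eve. Her memory problem on this class is $\NEXP$-complete.
\end{theorem}

\begin{proof}
The arena has $O((N+\kappa m)T)$ vertices. Eve always wins, by visiting the Adam vertex of every toll and storing the whole play. Put
\[
b=2^{(N+2\kappa m)T}=2^{p+\ell T}.
\]

Suppose that $w\in L$. In phase 1 Eve follows property 2 of Lemma~\ref{lem:round}, and stores the $NT$ bits written. In each test she skips $u_i$ for the first true literal $\lambda_i$, visits the other two, and stores the two bits that Adam chooses. This makes $(N+2\kappa m)T$ bits in all, and they determine every toll bit. After phase 3 she keeps only the addresses $y_1,\dots,y_T$, which leaves room for the pad. In phase 5 she recovers $o_t$ as $(y_t,f(y_t))$. Hence $b$ states suffice.

Suppose that $w\notin L$, and let $\sigma$ be a winning strategy with memory $S$. We consider two cases.
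\begin{itemize}
\item Some outcome of phase 1 consistent with $\sigma$ falsifies more than $\eta T$ of the formulas $\theta_t$. Since $\sigma$ is winning, every consistent continuation of this outcome visits at least
\[
2\kappa mT+\kappa\eta T=(2\kappa m+N+1)T
\]
Adam vertices of tolls. The continuations through phase 2 form a binary tree that branches at these vertices, so there are at least $2^{(2\kappa m+N+1)T}=2^Tb$ of them. Any two have different toll bits at the toll where they separate. Eve repeats all toll bits in phase 3, where Adam has no choice. Hence $|S|\ge2^Tb$.

\item Every outcome of phase 1 consistent with $\sigma$ falsifies at most $\eta T$ of the $\theta_t$. Let $\Oo$ be the set of sequences $(o_1,\dots,o_T)$ occurring in these outcomes. If Adam plays uniformly at random, phase 1 is a random dialogue with $h=0$. Its transcript agrees with the written record in every round where $\theta_t$ holds. So the event of Lemma~\ref{lem:spread} has probability $1$, and $|\Oo|\ge2^{\ell T+\delta T/2}$. Each element of $\Oo$ can be followed by each pad, and Eve repeats both in phase 5. Hence $|S|\ge2^p|\Oo|\ge2^{\delta T/2}b$.
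\end{itemize}
In both cases $|S|\ge2^{\eta T}b$. We conclude with Lemmas~\ref{lem:gap} and~\ref{lem:upper}.\qed
\end{proof}

Eve wins these games for an obvious reason. The theorem is thus independent of the question, raised in~\cite{FH10}, of how hard it is to find the winner with sets of size two.

\subsection{Games won positionally}

One might hope for an algorithm that performs well whenever a very small strategy exists. We rule this out, assuming $\PTIME\ne\NP$, by a reduction from Label Cover.

An instance is a bipartite graph with sides $U$ and $Y$ and no isolated vertex, with a map $p_{uy}:\Sigma\to\Sigma$ for each edge $uy$. Labelings $\alpha:U\to\Sigma$ and $\beta:Y\to\Sigma$ satisfy the edge $uy$ if $p_{uy}(\alpha(u))=\beta(y)$. For some fixed finite $\Sigma$, it is $\NP$-hard to distinguish instances where all edges can be satisfied from instances where at most half can~\cite{AS98,ALMSS98,Raz98}.

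In round $t$, for $t=1,\dots,T$, the challenger moves to a vertex $(t,u)$ with $u\in U$, and the prover moves to $(t,u,a)$ with $a\in\Sigma$. The challenger then picks a neighbor $y$ of $u$ and moves to the \emph{claim} $(t,y,p_{uy}(a))$. All claims of a round lead to the first vertex of the next round, and those of round $T$ lead to a vertex $v^*$. From there the challenger picks any pair $[t,y]$, and the prover picks a sink $[t,y,c]$ with $c\in\Sigma$. This sink \emph{contradicts} the claims $(t,y,c')$ with $c'\neq c$. The prover wins if the sink contradicts no visited claim.

This is a generalized reachability game, whoever the prover is. If it is Eve, each claim gives a color, made of the other claims of its round and of the sinks that do not contradict it. If it is Adam, each sink gives a color, made of the other sinks and of the claims that it contradicts.

\begin{theorem}[One state or exponentially many]\label{thm:positional}
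For each player and each $0<\varepsilon<1$, it is $\NP$-hard to distinguish $\mem(\G)=1$ from $\mem(\G)>2^{n^{1-\varepsilon}}$, among acyclic generalized reachability games won by that player, with reachability sets of unrestricted size.
\end{theorem}

\begin{proof}
The prover always wins by storing the claims. If $\alpha$ and $\beta$ satisfy all edges, answering according to them is a positional winning strategy.

Suppose that at most half of the edges can be satisfied, and fix a winning strategy with memory $S$. A state $s$ at $v^*$ determines the prover's answer $\beta^s_t(y)$ at each vertex $[t,y]$. If a play reaches $v^*$ in state $s$, then each visited claim $(t,y,c)$ has $c=\beta^s_t(y)$. Let the challenger use an independent uniform edge $uy$ in each round. Given the earlier rounds, the prover's label depends only on $u$. So for a fixed $s$, the claim of round $t$ agrees with $\beta^s_t$ with conditional probability at most $1/2$. Each state is therefore reached at $v^*$ with probability at most $2^{-T}$, and $|S|\ge2^T$. Finally, $n\le TP$ with $P$ polynomial in the size of the instance, and we choose $T$ with $T^\varepsilon>P$.\qed
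\end{proof}

\section{Streett, energy and mean-payoff games}\label{sec:streett}

A Streett objective only constrains the vertices visited infinitely often, so the dialogue has to be played in a loop. This gives Eve a way to cheat. If she occasionally writes the other value of a variable, then both values occur infinitely often, and she may recite whichever is cheaper.

We make her choices binding with a device inspired by Lamport's one-time signatures~\cite{Lam79}. When Eve writes a literal, Adam answers with a one-bit key, which she must present whenever she uses that literal. She could collect the keys of both literals on different turns of the loop. To limit this, we make her fill her memory with a pad on every turn.

\subsection{The arena}

We say that a vertex $u$ \emph{requests} a vertex $v$ if $(\set u,\set v)$ is a Streett pair. Put $p=(\ell+d)T$. A \emph{lap} goes through the following four phases, and then the play returns to the initial vertex.
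\begin{enumerate}
\item Adam writes $p$ variables, the pad.
\item Starting at a vertex $v^*$, Eve writes $p$ variables. Each of her literal vertices requests the corresponding literal vertex of the pad.
\item For $t=1,\dots,T$, the following round is played.
\begin{itemize}
\item Adam writes $\rho_t$, Eve writes $x_t$, Adam writes $j_t$, and Eve writes $z_t$. The gadgets for Eve's variables are extended as follows. Each literal vertex $\lambda$ belongs to Adam and has two successors, the \emph{key vertices} $(\lambda,0)$ and $(\lambda,1)$, which lead to the next gadget.
\item For each clause of $\theta_t$, Eve chooses a \emph{witness} vertex. Each literal of the clause on a variable of Adam has one witness, which requests its literal vertex. Each literal $\lambda$ of the clause on a variable of Eve has two witnesses, which request $(\lambda,0)$ and $(\lambda,1)$ respectively.
\end{itemize}
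\item For each variable of each record $o_t$, Eve chooses among four vertices, each requesting a different one of the four key vertices of that variable.
\end{enumerate}
In phase 4, Eve thus names a value and a key for every record variable. We call the resulting element of $(\set{0,1}^{2d})^T$ her \emph{output}. The arena has $O((N+m)T)$ vertices, and a lap visits each at most once.

For energy and mean-payoff objectives we use the same arena, with one dimension for each request. If $u$ requests $v$, then in that dimension $u$ has weight $-1$, $v$ has weight $1$, and all other vertices have weight $0$. The three objectives share two properties, and we use nothing else about them.
\begin{itemize}
\item[(A)] Eve wins a play if, whenever it visits a requesting vertex, the requested vertex was visited earlier in the same lap.
\item[(B)] If Eve wins an ultimately periodic play that visits $u$ infinitely often, and $u$ requests $v$, then the play visits $v$.
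\end{itemize}

\subsection{Memory requirements}

\begin{theorem}[Streett, energy and mean-payoff games]\label{thm:streett}
Each of the following classes is gap-hard for Eve, and her memory problem on it is $\NEXP$-complete:
\begin{itemize}
\item Streett games in which all sets $R_i$ and $G_i$ are singletons;
\item energy games with weights in $\set{-1,0,1}^k$, where $k$ is part of the input;
\item mean-payoff games with weights in $\set{-1,0,1}^k$, where $k$ is part of the input.
\end{itemize}
\end{theorem}

\begin{proof}
Eve always wins with finite memory. She stores the current lap, copies the pad, and satisfies each $\theta_t$ by property 1 of Lemma~\ref{lem:round}. She then presents true literals with the keys that she has just received, and wins by (A).

Put $b=2^{p+N}$. If $w\in L$, she does the same using property 2, with two registers. The first has $N$ bits and holds Adam's choices in the current round: a value for each of his variables and a key for each of hers. Her own values are functions of these. The second has $p$ bits. It holds the pad during phases 1 and 2. After that it holds, for each finished round, the address $y_t$ and the $d$ keys of the record. Since $o_t=(y_t,f(y_t))$, this is enough for phase 4. Hence $b$ states suffice.

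Now suppose that $w\notin L$. Let $\sigma$ be a winning strategy with finite memory $S$, and put $g=|S|/2^p$. By Lemmas~\ref{lem:gap} and~\ref{lem:upper}, it is enough to show that $g\ge2^{\eta T-1}$.

\smallskip\noindent\emph{Choosing a state.}
Each state at $v^*$ determines the string that Eve writes in phase 2. So there is a string $Q\in\set{0,1}^p$ that is written from at most $g$ states. Let $\tau$ be a random positional strategy of Adam, which writes the pad $Q$ and picks an independent uniform successor at each of his other vertices.

For $s\in S$, the \emph{run from $s$} is the path that $\sigma$ and $\tau$ produce from $v^*$ in state $s$ until the end of the lap. Every requested vertex has a unique predecessor, which belongs to Adam. Call a run \emph{sound} if each vertex that it requests is the one chosen by $\tau$ at its predecessor.

For every $\tau$, the play of $\sigma$ against $\tau$ is winning and ultimately periodic. A sufficiently late lap contains only vertices that are visited infinitely often. By (B), every vertex requested in this lap is visited in the play, and hence is chosen by $\tau$. So the run of this lap is sound, and in particular it writes $Q$ in phase 2. It therefore starts in one of at most $g$ fixed states. We can thus fix a state $s$ such that
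\begin{equation}\label{eq:sound}
\Pr_\tau[\text{the run from }s\text{ is sound}]\ge1/g .
\end{equation}
We now bound this probability from above. Call round $t$ \emph{forged} if the run, in phase 3 or 4, requests a key vertex $(\lambda,c)$ of round $t$ although it does not visit $\lambda$.

\smallskip\noindent\emph{Runs with many forged rounds.}
Condition on the run from $s$. This fixes $\tau$ at the visited vertices, and leaves its choices at the unvisited literal vertices of phase 3 independent and uniform. Soundness prescribes at least one of these choices in each forged round. So the probability that the run is sound and has more than $\eta T$ forged rounds is at most $2^{-\eta T}$.

\smallskip\noindent\emph{Runs with few forged rounds.}
Without any conditioning, Adam's successive choices along the run from $s$ are independent uniform bits, because no vertex is visited twice. Let $K_t$ list the keys that he gives for the variables of $o_t$. Both $j_t$ and $K_t$ are chosen after $x_t$. Hence $(\rho_t,x_t,j_t,K_t)_t$ is a random dialogue with $h=d$.

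Suppose that the run is sound and that round $t$ is not forged. Then every witness of this round refers to a true literal, so $\theta_t$ holds and $o_t=\rec(\rho_t,x_t,j_t)$. Likewise, the values in the output for round $t$ are the written ones, and the keys are the received ones. So the output and the transcript agree in round $t$.

Adam has no choice in phase 4, so all outputs lie in a set $\Oo$ of size at most $|S|=g\,2^{(\ell+d)T}$, which does not depend on $\tau$. By Lemma~\ref{lem:spread}, the probability that the run is sound and has at most $\eta T$ forged rounds is at most $(g\,2^{-\delta T/2})^{1/2}$.

\smallskip\noindent\emph{Conclusion.}
Together with~\eqref{eq:sound}, the two bounds give
\[
\frac1g\le2^{-\eta T}+\big(g\,2^{-\delta T/2}\big)^{1/2}.
\]
One of the two terms is at least $1/(2g)$. If it is the first, then $g\ge2^{\eta T-1}$. If it is the second, then $g^3\ge2^{\delta T/2-2}$, and again $g\ge2^{\eta T-1}$ because $\eta\le\delta/6$.\qed
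\end{proof}

\medskip\noindent{\bf Open problems.}
Our $\NEXP$-hardness results bound the ratio between numbers of states, that is, the difference between numbers of memory bits. We do not know whether the number of bits is $\NEXP$-hard to approximate within every constant factor. Theorem~\ref{thm:positional} only gives $\NP$-hardness. We also do not know whether that theorem holds for Eve with reachability sets of size two, or in Streett games that she is known to win, since both tolls and keys cost memory even when she does not cheat.

\end{document}
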